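# Near-Optimal Feature Set Partitioning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Keywords**
Feature Set Partitioning, Naïve Bayes Combination, Agnostic Learning, Submodular Functions, Approximation Algorithms

## Abstract

Feature set partitioning trains one classifier on each of several disjoint feature subsets and combines them by naïve Bayes. The combination is optimal when the subsets are independent given the class, but real data satisfy this only approximately. We show that a nearly best partitioning can be found efficiently for every distribution over discrete features. For $n$ features and subsets of at most $k$ features, the Kullback–Leibler divergence of the returned model is within a factor $O(\log^3 k)$ of the best possible, plus $\varepsilon$. The factor does not depend on $n$, the running time is polynomial for fixed $k$, and the training set size is nearly linear in $n/\varepsilon$. When the number of leaves per tree is also limited, a factor of about $\ln k$ is unavoidable unless NP $\subseteq$ BPP. The result follows from a general theorem on partitioning an arbitrary submodular function into small parts.

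## 1. Introduction and Motivation

A classifier that tabulates $n$ features jointly needs a training set exponential in $n$. Feature set partitioning replaces the single table by small trees on disjoint feature subsets. Rokach [1] showed that their naïve Bayes combination loses nothing when the subsets are conditionally independent. Since there are far too many partitionings to enumerate, he searched for one with a genetic algorithm and evaluated it experimentally. Whether a good partitioning can be found efficiently, with a guarantee, was left open.

The difficulty is that independence is rarely exact. Consider patient records made up of many laboratory measurements. Measurements of one organ depend strongly on each other, while measurements of different organs are weakly related through age or medication. Joining all dependent features produces one huge subset. Some dependence must therefore be discarded, and the task is to discard as little as possible. Pairwise statistics cannot settle the choice, because features can be pairwise independent and jointly dependent.

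The aim of this work is to solve this task with no assumption on the dependence. We give an algorithm that discards at most $O(\log^3 k)$ times as much information as the best partitioning into subsets of at most $k$ features. Its subsets are mutually exclusive and obey the same size limit.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 describes the method, Section 5 states its guarantees and limits, and Section 6 concludes. All proofs are in the appendix.

## 2. Related Works

We review three lines of work, credit the tools that we borrow, and then list what is new.

### 2.1 Feature set partitioning

Kononenko [2] and Pazzani [3] joined dependent features by greedy search. Rokach [1] introduced the group-wise crossover, which copies an *anchor* subset from one parent and deletes its features from the subsets of the other. Huang *et al.* [4] rounded a linear program for the likelihood heuristically. In density estimation, Lepski [5] showed that an unknown partitioning into independent groups yields low-dimensional rates, and Pujol [6] selected the partitioning by integer programming. None of these works gives a polynomial-time approximation guarantee for the divergence.

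### 2.2 Structure learning with guarantees

For networks of bounded treewidth, Srebro [7] approximates the *gain* in likelihood over the fully independent model. The gain can be of order $n$ when the best divergence is almost zero, so a ratio for the gain gives no ratio for the divergence. The algorithms of Refs. [8, 9] return junction trees rather than disjoint subsets, and they address distributions that have, or nearly have, such a structure. Nearly linear sample size is known for tree models [10]. Bogdanov and Wang [11] learn additive decompositions of a function from queries. They prescribe the number of parts rather than their size, and their general ratio grows with $n^2$.

### 2.3 Submodular and graph partitioning

Chekuri and Ene [12] approximate $\sum_G f(G)$ for a nonnegative submodular $f$ when given terminals must be separated. We bound the sizes of the parts and approximate the excess $\sum_G f(G)-f(A)$ over the value of the whole set $A$, which can be arbitrarily smaller. For graph cut functions our problem is $k$-Edge Separator. Lee [13] gave ratio $O(\log k)$ for that problem and for its vertex version, and we do not improve these results. His analysis charges individual edges or vertices, which a general entropy function does not have.

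### 2.4 Borrowed tools

Lemma 2 is the usual chain-rule proof of Shearer-type inequalities [14]. We use the convexity of the Lovász extension [15], local distributions in the style of Sherali and Adams [16], and online gradient descent [17]. Lemma 3(a) is known [18, 19], and Lemma 3(c) extends an argument of Razborov [18] from two-part partitions to arbitrary ones. The regions of Section 4.3 draw on low-diameter decompositions [20, 21], correlated sampling [22] and replicable selection [23].

### 2.5 Originality and contribution

To our knowledge, the following results are new:

- A polylogarithmic approximation for partitioning an arbitrary submodular function into small parts (Theorem 1).
- A polynomial-time agnostic learner for feature set partitioning, with a ratio independent of the dimension and nearly linear sample size (Theorem 2).
- A logarithmic lower bound on the ratio, by reduction from set cover (Theorem 3).
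- A guarantee for the group-wise crossover, and an example showing that its local optima can lose a factor $k$ (Theorem 4).

## 3. Problem Formulation

Let $A$ be a set of $n$ features with finite domains, and let the target $y$ have $C$ classes. Labeled instances $(X,y)$ are drawn independently from an unknown distribution $P$. The projection of $X$ onto $G\subseteq A$ is $X_G$. Logarithms are natural, and $2\le k\le n$.

We are given a family of *admissible* subsets. It contains all singletons, is closed under taking subsets, and has no member with more than $k$ features. Two examples are all subsets of size at most $k$, and those among them on which $X_G$ takes at most $M$ values. The second limits the number of leaves of each tree. A partitioning is admissible if its members are. All our partitionings are exhaustive.

A partitioning $Z$ defines the model $P_Z(x,y)=P(y)\prod_{G\in Z}P(x_G\mid y)$. Its naïve Bayes combination predicts the class that maximizes $P_Z(x,y)$. The error of this classifier cannot be approximated within any ratio unless P = NP.

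**Lemma 1: The Error Admits No Ratio**

*For $k=3$ and an explicitly listed distribution, it is NP-hard to decide whether some admissible partitioning has zero error.*

We therefore measure the information that a partitioning discards. With $f(S)=H(X_S\mid y)$,

$$\mathrm{KL}(P\,\|\,P_Z)=\sum_{G\in Z}f(G)-f(A).\tag{1}$$

This quantity vanishes exactly when the subsets are conditionally independent. It also bounds the excess over the Bayes error, as Theorem 2 shows.

Conditional entropy is *submodular*: $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$. From now on $f$ is any submodular function with $f(\emptyset)=0$. We also allow a penalty $p$ on admissible subsets, such as a charge for tree size. It must be nondecreasing under inclusion, with $p(\emptyset)=0$.

**Definition 1: Loss and Risk**

*For a partitioning $Z$ of $U\subseteq A$, let*

$$D(Z)=\sum_{G\in Z}f(G)-f(U),\qquad R(Z)=D(Z)+\sum_{G\in Z}p(G).$$

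*The minimum of $R(Z)$ over admissible partitionings of $U$ is $\mathrm{OPT}(U)$.*

The problem is as follows.

*Given the values of $f$ and $p$ on admissible subsets only, find an admissible partitioning of $A$ whose risk is within a small factor of $\mathrm{OPT}(A)$.*

In particular $f(A)$ is not given, since it cannot be estimated from a small training set.

## 4. An Anchor Rounding Method for Feature Set Partitioning

The method works in rounds, as shown in Figure 1. The following subsections describe one round on the set $U$ of unassigned features.

```
U := A
REPEAT
    Find a fractional solution on U with small fitness   (4.1, 4.2)
    Group features into disjoint regions                 (4.3)
    Draw anchors and output the pieces they cut out      (4.4)
    Remove these pieces from U
UNTIL U is empty
```

Figure 1: Pseudocode for anchor rounding

### 4.1 Encoding

A *fractional partitioning* of $U$ gives weights $\lambda_G\ge0$ to nonempty subsets of $U$ so that $\sum_{G\ni v}\lambda_G=1$ for every $v\in U$. The weights of the subsets containing $v$ form a probability distribution, denoted $\lambda[v]$. Put

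$$D_\lambda(S)=\sum_G\lambda_Gf(G\cap S)-f(S),\qquad D_\lambda=D_\lambda(U).$$

An ordinary partitioning $Z$ is the case of 0/1 weights, and then $D_Z=D(Z)$. Fix an order of the features and normalize $f$ on $U$ by

$$g(S)=g_U(S)=f(S)-\sum_{v\in S}\big[f(U_{\le v})-f(U_{<v})\big].$$

**Lemma 2: Monotonicity**

*The function $D_\lambda(S)$ is nondecreasing in $S$. The function $g$ is submodular and nonnegative, $g(U)=0$, and for all $S\subseteq U$,*

$$\sum_G\lambda_Gg(G)=D_\lambda,\qquad g(S)\le\sum_G\lambda_Gg(G\cap S)\le g(S)+D_\lambda.\tag{2}$$

**Definition 2: Fractional Solution**

*A fractional solution $(\lambda,\mu)$ consists of a fractional partitioning $\lambda$ of $U$ by admissible subsets and, for each nonempty admissible $G\subseteq U$, a distribution $\mu_G$ on partitions of $G$. For every such $G$ and every $c\in U$, there must be a coupling of $\pi\sim\mu_G$ and $B\sim\lambda[c]$ in which $B\cap G$ is always empty or a cell of $\pi$.*

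With the couplings as additional variables, the fractional solutions form a polytope with $n^{O(k)}$ variables and constraints. Every admissible partitioning $Z$ gives a point of it, in which $\mu_G$ is concentrated on the restriction of $Z$ to $G$.

### 4.2 Fitness Function

The cost of splitting $G$ along a set $S$ is

$$h_G(S)=f(G\cap S)+f(G\setminus S)-f(G).$$

For a partition $\pi$ of $G$, or of a larger set, let $w_G(\pi)=\mathbb E\,h_G(\sigma)$, where $\sigma$ is a uniformly random union of cells of $\pi$. We write $\pi\wedge\pi'$ for the common refinement of two partitions.

**Lemma 3: Properties of the Splitting Cost**

*(a) If $S$ is a union of cells of $\pi$, then $h_G(S)\le2w_G(\pi)$.*

*(b) Let $T,T'$ be random subsets of $G$ such that $T\cap J$ and $T'\cap J$ have the same distribution for each cell $J$ of $\pi$. Then $\mathbb E\,h_G(T')\le\mathbb E\,h_G(T)+6w_G(\pi)$.*

*(c) $w_G(\pi\wedge\pi')\le w_G(\pi')+6w_G(\pi)$.*

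*(d) For every fractional partitioning $\lambda$ and every partitioning $Z$ of $U$, $\sum_G\lambda_Gw_G(Z)\le D_\lambda+D(Z)$.*

The fitness of a fractional solution, which we want to be small, is

$$\Phi(\lambda,\mu)=D_\lambda+\sum_G\lambda_Gp(G)+\sum_G\lambda_Ga_G,\qquad a_G=\mathbb E_{\pi\sim\mu_G}w_G(\pi).\tag{3}$$

The last sum pays for the rounding. It is bilinear, so $\Phi$ need not be convex. However, Lemma 3(d) says that an optimal partitioning responds well to every $\lambda$, and a no-regret search can exploit this. The search needs only approximate values of $f$.

**Definition 3: Accurate Table**

*Let $\hat f$ be defined on the admissible subsets of $U$, with $\hat f(\emptyset)=0$, and form $\hat h_G$ and $\hat w_G$ from it. It is $\eta$-accurate if there is an additive set function $b$ such that, for all admissible $G\subseteq U$ and all $S\subseteq G$,*

$$|\hat f(G)-b(G)-g(G)|\le\tfrac12g(G)+\eta,\qquad|\hat h_G(S)-h_G(S)|\le\tfrac12h_G(S)+\eta.$$

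The function $b$ need not be known. The exact values of $f$ are $\eta$-accurate for every $\eta>0$. Let $\Lambda\ge1$ bound $|f|+p$ and $|\hat f|+p$ on admissible subsets.

**Lemma 4: The Search**

*From an $\eta$-accurate table, one can compute in time $n^{O(k)}\mathrm{poly}(\Lambda/\eta)$ a random fractional solution with $\mathbb E\,\Phi\le15\,\mathrm{OPT}(U)+22\eta|U|$.*

### 4.3 Regions

Let $s(v,c)=\sum_{B\ni v,c}\lambda_B$ measure how often $v$ and $c$ share a subset. Set

$$\beta=2\ln(400k),\qquad t=\lceil(64\beta)^2\rceil=O(\log^2k),\qquad W(s)=e^{\beta s}-1.$$

The regions are built as follows.

1. Draw independent exponential variables $\xi_c$ of rate 1, for $c\in U$.
2. Given nonempty subsets $B_1,\dots,B_t$, let $N_c$ count those that contain $c$. Their *center* is the feature $c$ that maximizes $W(N_c/t)/\xi_c$.
3. With $\xi$ fixed, let $z_v(c)$ be the probability that $t$ independent draws from $\lambda[v]$ have center $c$.
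4. Draw $\theta$ uniformly from $[0,1]$, and let $Q_c=\{v:z_v(c)(2z_v(c)-1)>\theta\}$.

Membership in $Q_c$ forces $z_v(c)>1/2$, so the regions $Q_c$ are disjoint. Let $\mathcal Q$ be the partition of $U$ into the nonempty regions and one cell of remaining features.

**Lemma 5: Regions Are Cheap and Cover Many Features**

*(a) $\mathbb E\,w_G(\mathcal Q)\le48t\,a_G$ for every nonempty admissible $G\subseteq U$.*

*(b) Each $v\in U$ lies, with probability at least $1/4$, in a region $Q_c$ with $s(v,c)\ge1/2$.*

### 4.4 Anchors

Independently of the regions, each subset $B$ with $\lambda_B>0$ receives an independent exponential arrival time of rate $\lambda_B$. It is an *anchor* if it arrives by time 1. Let $B_c$ be the earliest anchor containing $c$, or $\emptyset$ if there is none.

For each anchor $B$, the round outputs the piece

$$B\cap\bigcup_{c:\,B_c=B}Q_c,$$

unless it is empty. The pieces are disjoint and admissible, and their union is $Y=\bigcup_c(Q_c\cap B_c)$. The *cost of the round* is the sum of $f+p$ over the pieces, plus $f(U\setminus Y)-f(U)$.

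**Lemma 6: One Round**

*The expected cost of the round is at most $962t\,\Phi(\lambda,\mu)$. Each feature of $U$ belongs to $Y$ with probability at least $1/16$.*

### 4.5 Training and Classification

For learning, take $f(S)=H(X_S\mid y)$ and $p=0$. Assume that for each admissible $G$ we know a list of at most $M$ possible values of $X_G$, where $M\ge2$. For binary features $M=2^k$ suffices. Each round uses the empirical conditional entropies of $m\ge2$ fresh instances.

**Lemma 7: Estimation**

*With probability at least $1-\delta$, this table is $\eta$-accurate for*

$$\eta=O\!\left(\frac{(CM+k\ln n+\ln(1/\delta))\ln(Mm)}{m}\right).$$

Once $Z$ is found, we build a full oblivious tree on each subset. Using $m$ further instances, we estimate $P(y)$ and each $P(x_G\mid y)$ with the Laplace (add-one) correction. An unlabeled instance receives the class that maximizes $\hat P(x,y)=\hat P(y)\prod_{G\in Z}\hat P(x_G\mid y)$.

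## 5. Analytical Study

### 5.1 Quality of the Partitioning

**Theorem 1: Approximation for Every Submodular Function**

*For every submodular $f$, admissible family and penalty as in Section 3, and every $\varepsilon\in(0,1)$, anchor rounding can be implemented in time $n^{O(k)}\mathrm{poly}(\Lambda/\varepsilon)$ so that it returns an admissible partitioning $Z$ of $A$ with*

$$\mathbb E\,R(Z)\le O(\log^3k)\cdot\mathrm{OPT}(A)+\varepsilon.$$

*The implied constant is absolute.*

### 5.2 Learning from a Training Set

**Theorem 2: Agnostic Feature Set Partitioning**

*For every distribution $P$ and every $\varepsilon\in(0,1)$, the method of Section 4.5 uses $\tilde O(n(CM+k)/\varepsilon)$ instances and time $n^{O(k)}\mathrm{poly}(CM/\varepsilon)$. It returns an admissible partitioning and a model $\hat P$ with*

$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le\Delta:=O(\log^3k)\cdot\min_{Z^*}\mathrm{KL}(P\|P_{Z^*})+\varepsilon,$$

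*where $Z^*$ ranges over the admissible partitionings. The expected error of the resulting classifier exceeds the Bayes error by at most $\sqrt{2\Delta}$.*

Here $\tilde O$ hides factors polylogarithmic in $nCM/\varepsilon$. For binary features, a single fixed partitioning already has about $nC2^k/k$ parameters. Up to these factors, the training set size is that number divided by $\varepsilon$.

### 5.3 A Lower Bound

**Theorem 3: A Logarithmic Ratio Is Necessary**

*There is a constant $c_0$ such that the following holds for every sufficiently large fixed $k$. The input is an explicitly listed distribution and a number $M$. A subset $G$ is admissible if $|G|\le k$ and $X_G$ takes at most $M$ values, and $p=0$. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm guarantees*

$$\mathbb E\,D(Z)\le(\ln k-c_0\ln\ln k)\,\mathrm{OPT}(A)+1.$$

### 5.4 Comparing to the Group-Wise Crossover

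The crossover of Ref. [1] with anchor $G$ turns $Z$ into $\{G\}\cup\{B\setminus G:B\in Z\}$, with empty sets dropped.

**Theorem 4: Local Optima of the Crossover**

*Let $p=0$. If no crossover with an admissible anchor decreases the loss of an admissible partitioning $Z$, then $D(Z)\le(k^2-k+1)\,\mathrm{OPT}(A)$. For every $k$ there is a distribution and such a $Z$ with $D(Z)\ge k\,\mathrm{OPT}(A)>0$.*

### 5.5 Discussion

The method has two main advantages:

1. Its ratio is independent of the number of features, the number of classes and the domain sizes.
2. It keeps the subsets disjoint and within the given limits, so the ensemble meets the same size constraints as the one it competes with.

It also has limitations:

1. It minimizes divergence rather than error. A partitioning may classify perfectly despite a large divergence, and dependence among irrelevant features counts towards the loss.
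2. The constants are large and we report no experiments. For small $k$, the bound of Theorem 4 is numerically better.
3. A gap remains between $\log k$ and $\log^3k$, and the lower bound uses the limit on the number of leaves.

## 6. Conclusions

For any fixed subset size, a feature set partitioning whose divergence is within a constant factor of the best one can be found in polynomial time from a nearly linear number of instances. The factor grows only polylogarithmically with the subset size, and for general admissible families some logarithmic growth is necessary.

Three questions remain. Can the ratio be reduced to $O(\log k)$? What is the best ratio when only the number of features per subset is limited? Does a similar guarantee hold when an unbounded set of irrelevant features may be filtered out?

## Appendix: Proofs

### A.1. Proof of Lemma 1

Exact cover by triples is NP-complete even if each element lies in at most three triples [24]. Take the elements as features. Draw a uniform element $i$ and an independent fair bit $y$. For each given triple containing $i$, independently hand its three members bits that are uniform subject to having parity $y$. Each feature records $i$ and the bits it received. The support has size $O(n)$.

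A subset of at most three features determines $y$ if it is a given triple containing $i$. Otherwise its posterior is uniform. Under any fixed tie-breaking rule, the error of $Z$ is therefore $1/(2n)$ times the number of elements not covered by given triples in $Z$. It is zero exactly when $Z$ is an exact cover. ∎

### A.2. Proof of Lemma 2

Adding $v\notin S$ to $S$ changes $D_\lambda(S)$ by

$$\sum_{G\ni v}\lambda_G\Big(\big[f((G\cap S)\cup\{v\})-f(G\cap S)\big]-\big[f(S\cup\{v\})-f(S)\big]\Big).$$

This is nonnegative by submodularity, so $0\le D_\lambda(S)\le D_\lambda$.

Next, $f(S)=\sum_{v\in S}[f(S_{\le v})-f(S_{<v})]$, and each term is at least $f(U_{\le v})-f(U_{<v})$. Hence $g\ge0$, with equality at $U$. Since $f-g$ is additive, $g$ is submodular, and replacing $f$ by $g$ does not change $D_\lambda(S)$. This gives (2). ∎

The same replacement leaves $h_G$ and the cost of a round unchanged. We record one more consequence. Let $Z^*$ partition $A$, and let $S^+$ be the union of its members that meet $S$. Since $g_A(S^+)\ge0$,

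$$D_{Z^*}(S)\le D_{Z^*}(S^+)\le\sum_{G\in Z^*,\;G\cap S\ne\emptyset}g_A(G).\tag{4}$$

### A.3. Proof of Lemma 3

For (a)–(c), restrict all sets and partitions to $G$, and write $h=h_G$ and $w=w_G(\pi)$. The function $h$ is submodular, nonnegative and invariant under complementation, and $h(\emptyset)=0$. Hence $h(S\cup S')$ and $h(S\cap S')$ are each at most $h(S)+h(S')$. Submodularity applied to $S$ and $G\setminus S'$ also gives

$$h(S\triangle S')\le h(S\setminus S')+h(S'\setminus S)\le h(S)+h(S').$$

Let $\sigma$ be a uniformly random union of cells of $\pi$, independent of everything else.

(a) The set $\sigma\triangle S$ is distributed as $\sigma$, and $S=\sigma\triangle(\sigma\triangle S)$. Take expectations in the last inequality.

(b) For a cell $J$ put $d_J(T)=h((\sigma\setminus J)\cup(T\cap J))-h(\sigma\setminus J)$. Adding the parts in different cells one at a time, submodularity gives

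$$h(T\cap\sigma)\ge\sum_{J\subseteq\sigma}d_J(T),\qquad h(\sigma\cup T')-h(\sigma)\le\sum_{J\not\subseteq\sigma}d_J(T').$$

The event $J\subseteq\sigma$ is independent of $\sigma\setminus J$. By the hypothesis, both sums therefore have expectation $\frac12\sum_J\mathbb E\,d_J(T)$. Thus $\mathbb E\,h(\sigma\cup T')\le w+\mathbb E\,h(T\cap\sigma)$. Since $T'\setminus\sigma=(\sigma\cup T')\cap(G\setminus\sigma)$,

$$\mathbb E\,h(T'\setminus\sigma)\le2w+\mathbb E\,h(T\cap\sigma).$$

Add the same inequality with $\sigma$ replaced by its complement. This yields

$$\mathbb E\,h(T')\le4w+\mathbb E\,[h(T\cap\sigma)+h(T\setminus\sigma)].$$

Finally, apply the monotonicity in Lemma 2 to $h$ and the partition $\{\sigma,G\setminus\sigma\}$. It gives $h(T\cap\sigma)+h(T\setminus\sigma)\le h(T)+2h(\sigma)$, which proves (b).

(c) Apply (b) to uniformly random unions $T$ of cells of $\pi'$ and $T'$ of cells of $\pi\wedge\pi'$.

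(d) For any union $\sigma$ of members of $Z$, Equation (2) and submodularity give

$$\sum_G\lambda_Gh_G(\sigma)\le g(\sigma)+g(U\setminus\sigma)+D_\lambda\le\sum_{B\in Z}g(B)+D_\lambda=D(Z)+D_\lambda.$$

Average over $\sigma$. ∎

### A.4. Proof of Lemma 4

The fractional solutions form a polytope in $[0,1]^d$ with $d=n^{O(k)}$. Run online gradient descent with lazy projection on it. When its $j$-th point is $(\lambda^j,\mu^j)$, present the linear function

$$\ell_j(\lambda,\mu)=4\sum_G\lambda_G\big(\hat f(G)+p(G)\big)+\sum_G\lambda^j_G\,\mathbb E_{\pi\sim\mu_G}\hat w_G(\pi).$$

We use the regret bound of Ref. [17]. For any sequence of $N$ linear functions with coefficients $O(\Lambda)$, the average value at the points played exceeds the average at any fixed feasible point by $O(d\Lambda/\sqrt N)$. Thus $N=O((d\Lambda/\eta)^2)$ steps make this excess at most $\eta$. Each step solves a convex quadratic program. Rounding the gradients to a grid of width $\Theta(\eta/d)$ keeps bit lengths polynomial within the same error allowance.

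Let $D_j,p_j,\Gamma_j$ be the three terms of (3) at the $j$-th point, and let $Z$ be optimal for $U$. Every fractional partitioning satisfies $\sum_G\lambda_Gb(G)=b(U)$ and $\sum_G\lambda_G\le|U|$. Definition 3 gives

$$\ell_j(\lambda^j,\mu^j)-4b(U)\ge2D_j+4p_j+\tfrac12\Gamma_j-5\eta|U|.$$

Together with Lemma 3(d), it also gives

$$\ell_j(Z)-4b(U)\le6R(Z)+\tfrac32\big(D_j+D(Z)\big)+5\eta|U|.$$

By the regret bound, the average of $\frac12(D_j+p_j+\Gamma_j)$ is at most $\frac{15}2R(Z)+11\eta|U|$. Return the $j$-th point for a uniformly random $j$. ∎

### A.5. Proof of Lemma 5

**Part (a).** Fix $\xi$ and $G$. For nonempty $J\subseteq G$, Definition 2 with any $c\in J$ shows that

$$\Pr_{\pi\sim\mu_G}(J\text{ is a cell of }\pi)=\sum_{B:\,B\cap G=J}\lambda_B.$$

Draw $\pi\sim\mu_G$. For each cell $J$, draw $B$ with $B\cap G=J$, with probability proportional to $\lambda_B$, and set $B(v)=B$ for all $v\in J$. By the identity above, $B(v)\sim\lambda[v]$ for each $v\in G$.

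Repeat this independently $2t$ times. Let $\Pi$ be the common refinement of the $2t$ partitions. Lemma 3(c) and induction give $\mathbb E\,w_G(\Pi)\le12t\,a_G$.

Let $\rho_1(v)$ and $\rho_2(v)$ be the centers of the first and last $t$ subsets assigned to $v$. The maps $\rho_1,\rho_2$ are independent and constant on cells of $\Pi$. Each $\rho_i(v)$ has distribution $z_v$. Fix $K\subseteq U$ and put

$$S=\{v\in G:\rho_1(v)=\rho_2(v)\in K\}.$$

By Lemma 3(a), $\mathbb E\,h_G(S)\le24t\,a_G$.

The Lovász extension $\tilde h(\varphi)=\int_0^1h_G(\{\varphi>\theta\})\,d\theta$ is convex on $[0,1]^G$ and agrees with $h_G$ on indicator vectors [15]. Define

$$\varphi(v)=\Pr(v\in S\mid\rho_1)=z_v(\rho_1(v))\,\mathbf 1[\rho_1(v)\in K],\qquad\psi=\max(2\varphi-1,0).$$

A change of variable and $h_G\ge0$ give $\tilde h(\psi)\le2\tilde h(\varphi)$. Using Jensen's inequality twice,

$$\tilde h(\mathbb E\psi)\le\mathbb E\,\tilde h(\psi)\le2\,\mathbb E\,\tilde h(\varphi)\le2\,\mathbb E\,h_G(S)\le48t\,a_G.$$

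Now $\mathbb E\psi(v)=\sum_{c\in K}z_v(c)\max(2z_v(c)-1,0)$, and at most one term is nonzero. Hence $\{\mathbb E\psi>\theta\}=G\cap\bigcup_{c\in K}Q_c$, and

$$\mathbb E_\theta\,h_G\Big(\bigcup_{c\in K}Q_c\Big)\le48t\,a_G.$$

Average over a uniformly random $K$. A union of cells of $\mathcal Q$ that includes the remaining cell is the complement of one that does not. The average is therefore $\mathbb E_\theta\,w_G(\mathcal Q)$.

**Part (b).** Let $u,u'$ be nonzero nonnegative vectors indexed by $U$. A feature $c$ maximizes both $u_c/\xi_c$ and $u'_c/\xi_c$ whenever $\min(u_c,u'_c)/\xi_c$ exceeds $\max(u_e,u'_e)/\xi_e$ for all $e\ne c$. This event has probability at least $\min(u_c,u'_c)/\sum_e\max(u_e,u'_e)$. Summing over $c$,

$$\Pr(\text{the two maximizers differ})\le\|u-u'\|_1/\|u\|_1.\tag{5}$$

Fix $v$ and write $s_c=s(v,c)$. Then $s_v=1$ and $\sum_cs_c\le k$. For $t$ draws from $\lambda[v]$, the count $N_c$ is binomial with parameters $t,s_c$. Put $u_c=W(s_c)$ and $u'_c=W(N_c/t)$. Then $\Omega:=\|u\|_1\ge e^\beta/2$, so $ke^{\beta/2}\le\Omega/200$. We use Hoeffding's bound $\mathbb E\,e^{r(N_c/t-s_c)}\le e^{r^2/(8t)}$.

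*Case 1: $s_c<1/2$.* Both $u_c$ and $\mathbb E\,u'_c=(1+s_c(e^{\beta/t}-1))^t-1$ are convex in $s_c$ and vanish at 0. At $1/2$ they are at most $e^{\beta/2}$ and $2e^{\beta/2}$ respectively. Thus $u_c\le2s_ce^{\beta/2}$ and $\mathbb E\,u'_c\le4s_ce^{\beta/2}$. These features together contribute at most $0.01\,\Omega$ to $\|u\|_1$, and at most $0.03\,\Omega$ to $\mathbb E\|u-u'\|_1$.

*Case 2: $s_c\ge1/2$.* Let $V=\beta(N_c/t-s_c)$. Since $\mathbb E\,e^V\ge1$,

$$\mathbb E(e^V-1)^2\le e^{\beta^2/(2t)}-1\le\beta^2/t\le64^{-2}.$$

As $e^{\beta s_c}\le2u_c$, we obtain $\mathbb E|u_c-u'_c|\le u_c/32$.

Altogether $\mathbb E\|u-u'\|_1\le\Omega/16$. Let $c^*$ maximize $u_c/\xi_c$. By (5), $\mathbb E_\xi[1-z_v(c^*)]\le1/16$, so $z_v(c^*)>3/4$ with probability at least $3/4$. Since $\Pr(c^*=c)=u_c/\Omega$, we have $s_{c^*}\ge1/2$ with probability at least $0.99$. When both hold, $v\in Q_{c^*}$ for all $\theta\le3/8$. Finally, $0.74\cdot\frac38>\frac14$. ∎

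### A.6. Proof of Lemma 6

The arrival rates of the subsets containing $c$ sum to 1. So $B_c$ is empty with probability $1/e$, and otherwise has distribution $\lambda[c]$. By Lemma 5(b),

$$\Pr(v\in Y)\ge\tfrac14\cdot\tfrac12\cdot(1-1/e)>\tfrac1{16}.$$

The cost of the round is the sum of $g+p$ over the pieces, plus $g(U\setminus Y)$. Write $\Gamma=\sum_G\lambda_Ga_G$. Since $g\ge0$,

$$g(G\cap S)\le g(G)+h_G(S).\tag{6}$$

*The pieces.* The piece of $B$ is its intersection with a union of regions. By (6) and Lemma 3(a), its value of $g+p$ is at most $g(B)+p(B)+2w_B(\mathcal Q)$. The subset $B$ is an anchor with probability at most $\lambda_B$, independently of $\mathcal Q$. By Lemma 5(a), the expected total over the pieces is at most

$$D_\lambda+\sum_B\lambda_Bp(B)+96t\,\Gamma.$$

*The unassigned features.* By (2) and (6),

$$g(U\setminus Y)\le D_\lambda+\sum_G\lambda_Gh_G(Y).$$

Fix $G$ and $\mathcal Q$, and draw $\pi\sim\mu_G$. For each $c$, draw $B'_c$ conditionally on $\pi$ from the coupling in Definition 2. Then replace it by $\emptyset$ with probability $1/e$. Let $Y'=\bigcup_c(Q_c\cap B'_c)$.

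Each $B'_c$ is distributed as $B_c$, so $Y$ and $Y'$ have the same distribution on each cell of $\mathcal Q$. Moreover, $Y'\cap G$ is a union of cells of $\mathcal Q\wedge\pi$. Parts (b), (a) and (c) of Lemma 3, in that order, give

$$\mathbb E\,h_G(Y)\le\mathbb E\,h_G(Y')+6w_G(\mathcal Q)\le2\,\mathbb E\,w_G(\mathcal Q\wedge\pi)+6w_G(\mathcal Q)\le2a_G+18w_G(\mathcal Q).$$

Averaging over $\mathcal Q$, we get $\mathbb E\,g(U\setminus Y)\le D_\lambda+(2+864t)\Gamma$. The two contributions sum to at most $962t\,\Phi$. ∎

### A.7. Proof of Lemma 7

We first prove a concentration bound. Let $L$ be a random variable with finitely many values such that $\mathbb E\,e^{-L}\le1$ and $\mathbb E\,e^L\le M$. Let $I=\mathbb E\,L$, and let $\bar L$ be the mean of $m$ independent copies. Put $\tau=2\ln(Mm)$ and $\gamma=1/(8+4\tau)$. For $\alpha=\pm\gamma$ and every real $u$,

$$e^{\alpha u}-1-\alpha u\le\tfrac\gamma4(e^{-u}-1+u)+e^{u-\tau/2}.$$

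This is checked in three ranges:

- For $u<0$, comparing power series bounds the left side by $\gamma^2(e^{-u}-1+u)$.
- For $0\le u\le\tau$, the left side is at most $\gamma^2u^2$, while $e^{-u}-1+u\ge u^2/(2+u)$.
- For $u>\tau$, the left side is at most $e^{u/2}\le e^{u-\tau/2}$.

Taking expectations gives $\mathbb E\,e^{\alpha L}\le\exp(\alpha I+\gamma I/4+1/m)$. By Markov's inequality, except with probability $2e^{1-r}$,

$$|\bar L-I|\le I/4+r/(\gamma m).\tag{7}$$

Let $\bar f(G)$ be the sample mean of $-\ln P(X_G\mid y)$. Let $b(\{v\})$ be the sample mean of $-\ln P(X_v\mid X_{U_{<v}},y)$. Apply (7) to

$$L=\ln\frac{\prod_{v\in G}P(X_v\mid X_{U_{<v}},y)}{P(X_G\mid y)}\quad\text{and}\quad L'=\ln\frac{P(X_G\mid y)}{P(X_S\mid y)P(X_{G\setminus S}\mid y)}.$$

Their expectations are $g(G)$ and $h_G(S)$. Their sample means are $\bar f(G)-b(G)$ and $\bar f(S)+\bar f(G\setminus S)-\bar f(G)$.

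The hypotheses of (7) hold. Since $e^L\le1/P(X_G\mid y)$ and $e^{L'}\le1/P(X_S\mid y)$, both have expectation at most $M$. Also $\mathbb E\,e^{-L'}\le1$, as it sums the probabilities $P(y)P(x_S\mid y)P(x_{G\setminus S}\mid y)$ over part of their domain. Finally,

$$\mathbb E\,e^{-L}\le\sum_{x_U,y}P(y)P(x_G\mid y)\prod_{v\in U\setminus G}P(x_v\mid x_{U_{<v}},y)=1.$$

Here conditionals on null events are arbitrary, and the coordinates outside $G$ are summed from last to first.

It remains to pass from $\bar f$ to the empirical entropy $\hat f$. The difference $\bar f(G)-\hat f(G)$ is a conditional divergence. It lies between 0 and the divergence of the empirical distribution of $(X_G,y)$ from the true one. The latter exceeds $x$ with probability at most $(m+1)^{CM}e^{-mx}$ [25, Theorem 11.2.1]. Take $x=(CM\ln(m+1)+r)/m$.

There are $n^{O(k)}$ events in all. A union bound with $r=O(k\ln n+\ln(1/\delta))$ completes the proof. ∎

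### A.8. Proof of Theorem 1

First consider the ideal process of Figure 1, with exact $z_v(c)$ and an $\eta$-accurate table in every round. Let $U_0=A,U_1,\dots$ be the sets of unassigned features. The costs of the rounds are nonnegative and telescope to $R(Z)$. By Lemmas 4 and 6,

$$\mathbb E\,R(Z)\le962t\sum_{i\ge0}\mathbb E\big[15\,\mathrm{OPT}(U_i)+22\eta|U_i|\big].$$

By Lemma 6, $\Pr(v\in U_i)\le(15/16)^i$. So the process ends almost surely, and $\sum_i\mathbb E|U_i|\le16n$.

Let $Z^*$ be optimal for $A$. Its restriction to $U_i$ is admissible. By (4) and the monotonicity of $p$,

$$\mathrm{OPT}(U_i)\le\sum_{G\in Z^*,\;G\cap U_i\ne\emptyset}\big(g_A(G)+p(G)\big).$$

The terms are nonnegative, and their sum over all of $Z^*$ is $\mathrm{OPT}(A)$. Each $G\in Z^*$ meets $U_i$ with probability at most $\min\{1,k(15/16)^i\}$. These bounds sum over $i$ to at most $16\ln k+17$. Hence

$$\mathbb E\,R(Z)\le O(t\log k)\,\mathrm{OPT}(A)+O(tn\eta).\tag{8}$$

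Recall that $t=O(\log^2k)$. Choose $\eta=\Theta(\varepsilon/(tn))$ so that the last term is at most $\varepsilon/4$.

For the implementation, let $\delta=\varepsilon/(8n\Lambda)$ and make two changes.

1. Stop after $\lceil16\ln(2n/\delta)\rceil$ rounds and output any remaining features as singletons. Features remain with probability at most $\delta/2$.
2. Estimate each $z_v(c)$ within $\zeta$ by simulation. If the estimates succeed, the regions change only when $\theta$ is within $3\zeta$ of one of at most $n^2$ numbers. This has probability at most $6n^2\zeta$ per round.

The continuous variables enter only through polynomially many comparisons, so finite precision suffices. With $\zeta$ and all failure probabilities inverse polynomial in $n/\delta$, the implemented and ideal processes can be coupled to agree except with probability $\delta$.

The risks of two admissible partitionings of $A$ differ by at most $2n\Lambda$. The implementation therefore adds at most $\varepsilon/4$ to (8), and it has the stated running time. ∎

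### A.9. Proof of Theorem 2

Take $\Lambda=1+\ln M$, and take $\eta$ and $\delta$ as in A.8. There are $O(\ln(n/\delta))$ rounds. By Lemma 7, $m=\tilde O(n(CM+k)/\varepsilon)$ fresh instances per round make all tables $\eta$-accurate, except with total probability $\delta$.

Compare the algorithm with the process that replaces every inaccurate table by the exact one. The analysis in A.8 applies to that process, and the comparison costs another $2n\Lambda\delta=\varepsilon/4$. Thus

$$\mathbb E\,D(Z)\le O(\log^3k)\,\mathrm{OPT}(A)+3\varepsilon/4.$$

Expanding the logarithm and using (1),

$$\mathrm{KL}(P\|\hat P)=D(Z)+\mathrm{KL}(P_y\|\hat P_y)+\sum_{G\in Z}\sum_yP(y)\,\mathrm{KL}(P_{G|y}\|\hat P_{G|y}).$$

A binomial variable $N$ with parameters $m$ and $q>0$ satisfies $\mathbb E\frac1{N+1}\le\frac1{(m+1)q}$. By Jensen's inequality, the Laplace estimate of a distribution on at most $M$ values from $m'$ instances therefore has expected divergence at most

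$$\ln\frac{m'+M}{m'+1}\le\frac{M-1}{m'+1}.$$

Apply the binomial bound again to the number of instances in each class. The estimation terms then have total expectation at most $nCM/m\le\varepsilon/4$. This proves the divergence bound.

Let $y^*$ and $\hat y$ maximize $P(x,\cdot)$ and $\hat P(x,\cdot)$. If they differ, then

$$P(x,y^*)-P(x,\hat y)\le|P-\hat P|(x,y^*)+|P-\hat P|(x,\hat y).$$

Summing over $x$ bounds the excess error by $\|P-\hat P\|_1$. By Pinsker's inequality this is at most $\sqrt{2\,\mathrm{KL}(P\|\hat P)}$. Jensen's inequality finishes the proof. ∎

### A.10. Proof of Theorem 3

For large fixed $k$, set cover with sets of size at most $k$ is NP-hard to approximate within $\ln k-O(\ln\ln k)$ [26]. Take such an instance on $A$, with optimum $N^*$. Let $\mathcal N$ consist of the subsets of size at most $k$ that lie in no given set. Put $q=n^k+2$ and $M=q^{k!}-1$.

The target is an independent fair bit. With probability $1-n^{-3}$, all features equal one common uniform value in $\{1,2\}$. Otherwise choose $J\in\mathcal N$ uniformly. The features in $J$ are then independent and uniform on $\{1,\dots,q^{k!/|J|}\}$, and all others equal 1. (If $\mathcal N$ is empty, use only the first component.) The support has polynomial size.

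If $G\in\mathcal N$, then $X_G$ takes more than $M$ values. If $G$ lies in a given set, it contains no $J\in\mathcal N$. It then takes at most $2+n^kq^{k!-1}\le M$ values. So the admissible subsets are exactly the subsets of given sets. Every admissible partitioning $Z$ yields a cover of size at most $|Z|$, and the least possible $|Z|$ is $N^*$.

Every nonempty $S$ has $H(X_S\mid y)=\ln2+O_k(n^{-3}\ln n)$. Hence $D(Z)=(|Z|-1)\ln2+o(1)$, uniformly in $Z$. For $\rho\ge3$ and large $n$, the guarantee $\mathbb E\,D(Z)\le\rho\,\mathrm{OPT}(A)+1$ thus implies $\mathbb E|Z|\le\rho N^*$. Markov's inequality and repetition give a cover of size at most $(\rho+1)N^*$ with high probability. For a suitable $c_0$ this implies NP $\subseteq$ BPP. ∎

### A.11. Proof of Theorem 4

Let $Z^*$ be optimal. No anchor $G\in Z^*$ improves $Z$, so

$$f(G)\ge\sum_{B\in Z}\big[f(B)-f(B\setminus G)\big].\tag{9}$$

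Suppose that $Z^*$ cuts $B$ into nonempty parts $J_1,\dots,J_r$, where $r\le k$. Since $f(B\setminus J_i)\le\sum_{j\ne i}f(J_j)$,

$$\sum_i\big[f(B)-f(B\setminus J_i)\big]\ge f(B)-(r-1)D_{Z^*}(B).$$

Summing (9) over $G\in Z^*$ gives

$$D(Z)\le D(Z^*)+(k-1)\sum_{B\in Z}D_{Z^*}(B).$$

Each member of $Z^*$ meets at most $k$ members of $Z$. By (4), the last sum is at most $kD(Z^*)$. This proves the upper bound.

For the example, arrange $k^2$ features in a square, and admit all subsets of size at most $k$. Each feature consists of $k+1$ bits, and the target is independent of them. Impose even parity on the first bits of each row. For each of the other $k$ positions, impose even parity on the bits of each column. Let the bits be uniform subject to these constraints.

The constraints involve disjoint bits. The loss of a partitioning is therefore $\ln2$ times the number of constraints that lie within no single subset, and this number is always positive. The columns have loss $k\ln2$, and the rows have loss $k^2\ln2$. Starting from the rows, a column anchor recovers $k$ constraints and breaks $k$, while any other anchor recovers none. So no crossover improves the rows. ∎
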